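\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\DMS}{\mathtt{DMS}}
\newcommand{\Ground}{\mathit{Ground}}
\newcommand{\magic}{\mathit{magic}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\derives}{\mathrel{\mathtt{:\!-}}}

\title{A Short Correctness Proof of Dynamic Magic Sets\\
for Stratified Disjunctive Datalog Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alviano, Faber, Greco and Leone proved that their Dynamic Magic Set rewriting preserves the brave and the cautious answers to a query over any safe disjunctive Datalog program with stratified negation. This paper gives a short, self-contained proof of their theorem, for every database and every sideways information passing strategy.

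The proof takes the reduct of the \emph{rewritten} program with respect to a stable model of the \emph{original} one. Soundness and completeness then follow in a few lines each from the same lemma. Unfounded sets, partial interpretations and the inductively defined magic variant of the earlier proof are not needed.
\end{abstract}

\noindent\emph{Key words:} Logic Programming, Stable Models, Magic Sets, Query Equivalence

\section{Introduction}\label{sec:intro}

Disjunctive Datalog allows a rule to have several alternative conclusions, so that a program may have many stable models. A query can be answered bravely, by what holds in some stable model, or cautiously, by what holds in all of them. Often only a small part of the instantiated program matters for the answer. The Magic Set method \cite{bmsu,br} isolates this part: auxiliary \emph{magic} atoms record which atoms are asked for, and rules are applied only on request.

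Alviano, Faber, Greco and Leone \cite{afgl} extended the method to disjunctive programs with stratified negation. Their rewriting, Dynamic Magic Sets ($\DMS$), lets magic atoms depend on disjunctive choices. Its correctness is the main theorem of their paper \cite[Theorem~3.26]{afgl}.\footnote{Numbered statements of \cite{afgl} are cited from the arXiv version.} Two features make the theorem delicate. The relevant part of the program changes from one stable model to another, and the rewritten program need not be stratified.

In the literature, the only argument we know for the full theorem is the one in \cite{afgl}, which the extensions \cite{af10,afl} also follow. It shows that certain false atoms form an unfounded set and applies a theorem of Leone, Rullo and Scarcello \cite{lrs}. For completeness it builds, in stages, a \emph{magic variant} of a given stable model. One lemma shows that the variant is a model, and another shows by induction on the stages that it is minimal.

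In this paper we avoid that construction. Given a stable model $M$ of the original program, we use $M$ itself to eliminate negation from the rewritten program. Any minimal model of the result whose non-magic atoms lie in $M$ turns out to be stable. The contributions are as follows.

\begin{itemize}
\item[$\blacktriangleright$] We prove the theorem of \cite{afgl} at full strength, that is, for all safe stratified programs, queries, databases and information passing strategies. The proof uses one lemma on the syntax of the rewriting and one on its models. Apart from these it needs only the classical fact that stratified programs have stable models, which we also prove.

\item[$\blacktriangleright$] For the same programs, the proof characterizes the stable models of the rewriting as the minimal models just described. In the disjunction-free case, uniqueness of the stable model of the rewriting follows at once, whereas \cite{afgl} needs a further induction.
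\end{itemize}

Some ingredients are taken from \cite{afgl}, and one has a close counterpart in Drabent's proof for definite programs \cite{drabent}. Section~\ref{sec:related} identifies them.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:method} recalls the rewriting and proves it correct. Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section recalls the language and the binding information used in \cite{afgl}.

\subsection{Disjunctive Datalog Programs with Stratified Negation}

Atoms are function-free. A \emph{rule} $r$ has the form
\[
a_1\vee\dots\vee a_n \derives b_1,\dots,b_j,\ \naf c_1,\dots,\naf c_k \qquad (n\ge 1;\ j,k\ge 0).
\]
The sets of the $a_i$, the $b_i$ and the $c_i$ are its \emph{head} $H(r)$, \emph{positive body} $B^+(r)$ and \emph{negative body} $B^-(r)$. A \emph{fact} has one head atom and an empty body, and is identified with that atom. A \emph{program} is a finite set of rules. It is \emph{safe} if all variables of each rule occur in the positive body of that rule. As in \cite{afgl}, input programs are always safe.

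A predicate, and any atom over it, is \emph{IDB} if the predicate occurs in the head of a rule that is not a fact, and \emph{EDB} otherwise. So a rule either is an EDB fact or has only IDB atoms in its head.

We write $\Ground(\p)$ for the set of instances of the rules of $\p$ over a finite nonempty set $U$ of constants, which includes the constants of the program and the query at hand. A set $I$ of ground atoms \emph{satisfies} a ground rule $r$ if $I$ meets $H(r)$ whenever $B^+(r)\subseteq I$ and $B^-(r)\cap I=\emptyset$. It is a \emph{model} of a ground program $G$ if it satisfies every rule of $G$. For any set $M$ of ground atoms, the \emph{reduct} of $G$ is
\[
G^M=\{\,H(r)\derives B^+(r)\ \mid\ r\in G,\ B^-(r)\cap M=\emptyset\,\},
\]
and $M$ is a \emph{stable model} of $G$ if it is a subset-minimal model of $G^M$. The stable models of $\p$ are those of $\Ground(\p)$.

A \emph{query} $\Q$ is an atom, and $I|_\Q$ is the set of its instances in $I$. The \emph{brave} answers to $\Q$ are the instances that lie in some stable model, and the \emph{cautious} answers are those that lie in every stable model. We write $\p\equiv^b_\Q\p'$ (respectively $\p\equiv^c_\Q\p'$) if $\p\cup\F$ and $\p'\cup\F$ have the same brave (respectively cautious) answers for every finite set $\F$ of ground EDB facts.

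Each head predicate of a rule \emph{depends} on each body predicate, and does so \emph{negatively} if the latter occurs in the negative body. A program is \emph{stratified} if no cycle of dependencies contains a negative one. Adding facts preserves this property.

The next proposition goes back to the theory of perfect models \cite{przy}. We include a proof because the definition above, which is that of \cite{afgl}, does not force the head predicates of a rule into one stratum.

\begin{proposition}\label{prop:exist}
Every stratified program has a stable model.
\end{proposition}
\begin{proof}
Let $G$ be the instantiation of the program. Define the \emph{level} of an atom as the largest number of negative dependencies on a path starting at its predicate. This number is finite by stratification. The set of all atoms of $G$ is a model, so we can choose a model $M$ whose numbers of atoms of levels $0,1,2,\dots$ form the lexicographically least sequence. Then $M$ is a model of $G^M$.

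Suppose that $N\subsetneq M$ is also a model of $G^M$. Let $i$ be the least level in $M\setminus N$, and obtain $N'$ by adding to $N$ all atoms of level above $i$. A rule with a head atom above level $i$ is satisfied by $N'$. Any other rule has its positive body at levels at most $i$, where $N'$ agrees with $N$, and its negative body at levels below $i$, where $N'$ agrees with $M$. So $N'$ satisfies it because $N$ is a model of $G^M$. Thus $N'$ is a model of $G$ with a smaller sequence than $M$, a contradiction.
\end{proof}

\subsection{Sideways Information Passing}

An \emph{adornment} $\alpha$ of a predicate $p$ marks each argument position as bound or free. The \emph{magic atom} $\magic(p^\alpha(\bar t))$ has a new predicate $\magic\_p^\alpha$, and its arguments are the terms of $\bar t$ in bound positions.

Consider a rule $r$, a head atom $h$ of $r$ and an adornment $\alpha$ for $h$. A \emph{sideways information passing strategy} (SIPS) determines from these a strict partial order $\prec$ on the atoms of $r$, and an adornment for each IDB atom of $r$ other than $h$. Definition~3.3 of \cite{afgl} restricts these choices. We use none of the restrictions, so every SIPS admitted there is covered.

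\section{Magic Set Method for Stratified Disjunctive Programs}\label{sec:method}

We first state the rewriting, and then prove query equivalence. Throughout, $\p$ is a safe program with an arbitrary SIPS, and $\Q$ is a query.

\subsection{$\DMS$ Algorithm}

Let $\Q=g(\bar s)$, and let $\gamma$ mark as bound exactly the positions of $\bar s$ that hold constants. The algorithm of \cite{afgl} outputs the EDB facts of $\p$ and the fact $\magic(g^\gamma(\bar s))$, called the \emph{seed}. At this point $g^\gamma$ counts as \emph{reached}. For every reached $p^\alpha$, every rule $r\in\p$ that is not an EDB fact, and every head atom $h=p(\bar t)$ of $r$, the algorithm \emph{processes} $(r,h,\alpha)$ in three steps.

\medskip\noindent\textbf{(1) Adornment.}
The atom $h$ is adorned by $\alpha$, and the other IDB atoms of $r$ as the SIPS prescribes. All these adorned predicates are reached. Write $m(a)$ for the magic atom of $a$ under its adornment.

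\medskip\noindent\textbf{(2) Generation.}
For each IDB atom $a\neq h$ in the head or in either part of the body of $r$, the algorithm outputs the \emph{magic rule}
\begin{equation}\label{eq:magic}
m(a)\derives m(h),\ \{\,b\in B^+(r)\mid b\prec a\,\}.
\end{equation}

\noindent\textbf{(3) Modification.}
The algorithm outputs the \emph{modified rule}, which is $r$ with $m(a)$ added to its positive body for every $a\in H(r)$.

\medskip
The whole output is $\DMS(\Q,\p)$. We count the seed among the magic rules.\footnote{The pseudo-code of \cite{afgl} recognizes EDB atoms by their empty adornment. We read this as a test for being EDB, so that IDB atoms of arity zero also receive magic rules. If $g$ is EDB, the pseudo-code also outputs redundant duplicates of the facts for $g$, which we omit.}

\begin{example}\label{ex:run}
Let $q,a,b,c,d$ abbreviate the ground atoms $q(1),\dots,d(1)$, and let $m_q,\dots,m_d$ be their magic atoms. Take the query $q$ and the program
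\[
q\derives a,\ \naf c. \qquad\quad a\vee b. \qquad\quad c\vee d.
\]
If $a\prec c$ in the first rule, the rewriting is
\[
\begin{array}{lll}
m_q. & m_a\derives m_q. & m_c\derives m_q,\ a.\\
 & m_b\derives m_a. & m_d\derives m_c.\\
 & m_a\derives m_b. & m_c\derives m_d.\\
q\derives m_q,\ a,\ \naf c.\qquad & a\vee b\derives m_a,\ m_b.\qquad & c\vee d\derives m_c,\ m_d.
\end{array}
\]
The choice between $c$ and $d$ is now made only when $a$ has been chosen.\hfill$\Box$
\end{example}

\subsection{Query Equivalence Result}

Let $G=\Ground(\p)$ and $D=\Ground(\DMS(\Q,\p))$, both over the same set $U$.\footnote{In \cite{afgl} each program is instantiated over its own constants. Extra constants do not change the stable models of a safe program. They do not change the answers of $\DMS(\Q,\p)$ either, even if an unusual SIPS makes it unsafe. Indeed, it is also the rewriting of the safe program formed by the EDB facts and the processed rules. That program has no further constants, and for stratified $\p$ Theorems~\ref{thm:sound} and~\ref{thm:complete} apply to it over every $U$.}
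Let $\B$ be the set of ground atoms over the predicates of $\p$ and $\Q$. Ground magic atoms are always taken over reached predicates. The letters $M,N$ denote subsets of $\B$, whereas $J$ may also contain magic atoms. We write $N^*$ for $N$ together with \emph{all} ground magic atoms.

A \emph{copy} of $r\in G$ is a rule of $D$ that arises from $r$ by adding zero or more magic atoms to its positive body. Each rule of $D$ is a copy or a magic rule, and $N^*$ contains the heads of all magic rules. Therefore
\begin{equation}\label{eq:star}
\text{if $N$ is a model of $G^M$, then $N^*$ is a model of $D^M$.}
\end{equation}

\begin{definition}[Relevant Atoms, Active Rules]
An atom $p(\bar t)\in\B$ is \emph{relevant} in $J$ if it is EDB or $\magic(p^\alpha(\bar t))\in J$ for some $\alpha$. The set of these atoms is $R(J)$. A rule of $D$ is \emph{active} in $J$ if its positive body is contained in $J$.
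\end{definition}

The first lemma is the only place where the SIPS plays a role.

\begin{lemma}\label{lem:prop}
Let $J$ satisfy the magic rules of $D$, and let $r\in G$ be such that $H(r)$ meets $R(J)$ and $B^+(r)\cap R(J)\subseteq J$. Then all atoms of $r$ lie in $R(J)$, and some copy of $r$ is active in $J$.
\end{lemma}
\begin{proof}
An EDB fact is its own copy, and its atom is relevant. Otherwise $r=r_0\vartheta$, where $r_0\in\p$ has a head atom $h=p(\bar t)$ with $\magic(p^\alpha(\bar t))\vartheta\in J$ for some $\alpha$. Since $p^\alpha$ is reached, $(r_0,h,\alpha)$ has been processed. Take $\prec$ and $m$ from that step, so that $m(h)\vartheta\in J$. By the rules~\eqref{eq:magic}, every atom $a$ of $r_0$ has the following property:
\begin{quote}
$(\dagger)$\quad If $b\vartheta\in J$ for all $b\in B^+(r_0)$ with $b\prec a$, then $a$ is EDB or $m(a)\vartheta\in J$. In both cases $a\vartheta\in R(J)$.
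\end{quote}
Suppose that $a\vartheta\notin J$ for some $a\in B^+(r_0)$, and take a $\prec$-minimal such $a$. Then $(\dagger)$ gives $a\vartheta\in B^+(r)\cap R(J)\subseteq J$, a contradiction. So $B^+(r)\subseteq J$, and the premise of $(\dagger)$ holds for every atom of $r_0$. Hence all atoms of $r$ are relevant, and the $\vartheta$-instance of the modified rule is active.
\end{proof}

The second lemma serves both directions of the proof. Note that its hypothesis on $J$ concerns $D^M$, and not $D^J$.

\begin{lemma}[Agreement]\label{lem:agree}
Let $J$ and $M$ be such that $J$ is a model of $D^M$ and $M$ is a stable model of $G\cup(J\cap\B)$. Then:
\begin{enumerate}
\item[\textup{(a)}] $J$ and $M^*$ agree on the instances of $\Q$ and on all atoms of the rules active in $J$;
\item[\textup{(b)}] $D^J$ and $D^M$ have the same models among the subsets of $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
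Magic rules contain no negation, so $J$ satisfies them. Let $R=R(J)$, and delete from $M$ the relevant atoms that are missing from $J$:
\[
N=M\setminus(R\setminus J).
\]
Then $J\cap\B\subseteq N\subseteq M$ and $N\cap R\subseteq J$. We claim that $N$ is a model of $G^M$. Let $r\in G$ have $B^+(r)\subseteq N$ and $B^-(r)\cap M=\emptyset$. If $H(r)$ is disjoint from $R$, then a head atom of $r$ that is true in $M$ stays in $N$. Otherwise $r$ has an active copy by Lemma~\ref{lem:prop}. As $J$ is a model of $D^M$, the head $H(r)$ then meets $J\cap\B\subseteq N$. This proves the claim. The stability of $M$ now gives $N=M$, so $J$ and $M$ agree on $R$.

(a) The seed puts all instances of $\Q$ in $R$. All atoms of an active magic rule lie in $J\subseteq M^*$, and so do the magic atoms of an active copy. If $r$ has an active copy, then $H(r)\subseteq R$ and $B^+(r)\subseteq J$, so all atoms of $r$ lie in $R$ by Lemma~\ref{lem:prop}.

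(b) A rule that is not active in $J$ imposes no condition on subsets of $J$. By (a), an active rule is kept by both reducts or by neither.
\end{proof}

\subsubsection{Soundness of the Magic Set Method}

\begin{theorem}\label{thm:sound}
Let $\p$ be stratified. For every stable model $J$ of $D$ there is a stable model $M$ of $G$ such that $J\subseteq M^*$, $J$ is a minimal model of $D^M$, and $J|_\Q=M|_\Q$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:exist}, $G\cup(J\cap\B)$ has a stable model $M$. Since $J\cap\B\subseteq M$ and no magic atom is negated, we have $D^M\subseteq D^J$. So $J$ is a model of $D^M$, and Lemma~\ref{lem:agree} applies. Part (a) gives $J|_\Q=M|_\Q$, and part (b) shows that $J$ is a minimal model of $D^M$.

It remains to show that $M$ is stable without the added facts. Let $N\subseteq M$ be a model of $G^M$. By~\eqref{eq:star}, a rule of $D^M$ whose body lies in $J\cap N^*$ has a head atom in $N^*\subseteq M^*$, and by (a) this atom is in $J$. So $J\cap N^*$ is a model of $D^M$, and the minimality of $J$ gives $J\subseteq N^*$. Thus $N$ contains the added facts, and hence $N=M$.
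\end{proof}

\subsubsection{Completeness of the Magic Set Method}

This direction does not need stratification.

\begin{theorem}\label{thm:complete}
For every stable model $M$ of $G$, the reduct $D^M$ has a minimal model $J\subseteq M^*$. Every such $J$ is a stable model of $D$, and $J|_\Q=M|_\Q$.
\end{theorem}
\begin{proof}
By~\eqref{eq:star}, the finite set $M^*$ is a model of $D^M$, so it contains a minimal one. Let $J$ be any such model. The facts $J\cap\B$ belong to $M$, so $M$ remains stable when they are added to $G$, and Lemma~\ref{lem:agree} applies. Part (a) gives $J|_\Q=M|_\Q$, and part (b) shows that $J$ is a minimal model of $D^J$.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, take the stable model $M=\{b,c\}$. The minimal model of $D^M$ inside $M^*$ is $J=\{b,m_q,m_a,m_b\}$. The two reducts differ: $D^J$ keeps the rule for $q$, while $D^M$ drops it. But this rule is not active in $J$, because $a\notin J$, and $J$ is stable.\hfill$\Box$
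\end{example}

The two directions together give the main theorem.

\begin{theorem}[{\cite[Theorem~3.26]{afgl}}]\label{thm:main}
For every safe disjunctive Datalog program $\p$ with stratified negation, every query $\Q$ and every SIPS,
\[
\DMS(\Q,\p)\equiv^b_\Q\p \qquad\text{and}\qquad \DMS(\Q,\p)\equiv^c_\Q\p .
\]
\end{theorem}
\begin{proof}
Let $\F$ be a finite set of ground EDB facts. The program $\p\cup\F$ is safe and stratified, and its rewriting is $\DMS(\Q,\p)\cup\F$.\footnote{If a magic predicate defined only by the seed is regarded as EDB, facts over it in $\F$ do no harm. They do not interact with $\p$, and the proofs above are unchanged when they are counted as further magic rules of $D$.} By Theorems~\ref{thm:sound} and~\ref{thm:complete}, the stable models of these two programs have the same restrictions to the instances of $\Q$. The brave answers are the union of these restrictions, and the cautious answers are their intersection.
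\end{proof}

\subsection{Magic Sets for Stratified Programs without Disjunction}

For stratified $\p$, Theorems~\ref{thm:sound} and~\ref{thm:complete} show that the stable models of $D$ are exactly the minimal models of $D^M$ inside $M^*$, as $M$ ranges over the stable models of $G$. A second result of \cite{afgl} can be read off from this description.

\begin{theorem}[{\cite[Theorem~3.27]{afgl}}]
If $\p$ is safe, stratified and disjunction-free, then $\DMS(\Q,\p)$ has exactly one stable model.
\end{theorem}
\begin{proof}
A stratified disjunction-free program has exactly one stable model $M$ \cite{gl}. The reduct $D^M$ is a definite Horn program, so it has exactly one minimal model, and this model lies in $M^*$ by~\eqref{eq:star}.
\end{proof}

\section{Related Work}\label{sec:related}

We group earlier correctness proofs by the language they cover.

\paragraph*{Magic Sets for definite programs.}
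The method originates in \cite{bmsu,br}. Simple correctness proofs for programs without negation and disjunction were given by Mascellani and Pedreschi \cite{mp} and by Drabent \cite{drabent}. Appendix~B of \cite{drabent} shows that the atoms which the magic program either derives or does not request form a model of the original program. The set $N$ in Lemma~\ref{lem:agree} is the intersection of $M$ with the analogous set. For definite programs soundness is immediate, and there are no reducts to compare.

\paragraph*{Magic Sets for disjunctive programs.}
Greco \cite{greco} gave a rewriting whose magic atoms are the same in all stable models. The dynamic rewriting appeared in \cite{cfgl} and was extended to stratified negation in \cite{afgl}, the work closest to this paper. We keep four ideas from the proof in \cite{afgl}:
\begin{itemize}
\item the set $R(J)\setminus J$, whose members are called \emph{killed atoms} there;
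\item the choice of a $\prec$-minimal false body atom;
\item the auxiliary program $G\cup(J\cap\B)$;
\item the set $J\cap N^*$ in the soundness argument.
\end{itemize}

The new elements are the use of $D^M$ and the Agreement Lemma. Reducts with respect to a set other than the candidate model are a familiar device elsewhere, for instance in the alternating fixpoint \cite{vg}. Here they separate the two tasks in completeness. Minimality holds by the choice of $J$, and Lemma~\ref{lem:agree} shows that negation was evaluated correctly. This removes the magic variant together with the lemmas that it is a model and that it is minimal (Definition~3.20 and Lemmas~3.23 and~3.24 of \cite{afgl}). The check that $N$ is a model replaces the case analysis of their Proposition~3.17 and the appeal to \cite{lrs}. Part~(a) of the lemma replaces the five auxiliary claims in their Lemma~3.18.

\paragraph*{Magic Sets beyond stratified Datalog.}
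Alviano and Faber \cite{af10,af11} proved $\DMS$ correct for \emph{super-coherent} programs, which have a stable model whatever facts are added to them. The argument in \cite{af10} again uses unfounded sets and the magic variant. In Theorems~\ref{thm:sound} and~\ref{thm:main}, stratification serves only to supply a stable model after facts have been added, so these proofs apply to safe super-coherent programs as well.

Alviano, Faber and Leone \cite{afl} treat finitely recursive queries over stratified programs with function symbols. They give a brief completeness argument that also deletes atoms from a stable model. In their setting the magic rules contain only magic atoms, so the relevant atoms are fixed in advance and the dynamic case does not arise.

\section{Conclusion}\label{sec:conclusion}

We have reproved that Dynamic Magic Sets preserve brave and cautious answers over safe disjunctive Datalog programs with stratified negation. The proof rests on one observation: a stable model $M$ of the original program agrees with any model $J\subseteq M^*$ of $D^M$ on all non-magic atoms of the rules active in $J$. Negation in the rewritten program can therefore be evaluated in $M$, and it does not matter whether the rewriting is stratified. We have not examined whether the argument extends to aggregates or to infinite instantiations.

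\end{document}
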